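\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Exact Price of Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\eps$-differential privacy for $d$ linear queries on databases of at
most $N$ records. For every query matrix we find the sharp threshold at which
the Gaussian mechanism becomes statistically close to a purely private one.
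Once the noise is large compared to $\sqrt{\ln N}/\eps$ times the sensitivity,
the threshold is the Shannon capacity, per record, of the channel from
databases to noisy answers. We also show that this capacity is at most half the
Gaussian width of the sensitivity polytope.

Our method determines the optimal error up to a factor $1+o(1)$ in three basic
problems. For random $\pm1$ queries on $n$ types, with $\ln N\ll\ln n\ll d$, the
Euclidean error is $(d/\eps)\sqrt{(\ln n)/2}$. For sums of vectors from the
unit ball it is $0.4023\ldots\cdot d/\eps$. For one-way marginals the maximum
error is $(\ln2)\,d/\eps$, which is exactly the simplest packing bound. In the
last two problems every mechanism that adds data-independent noise, including
the $K$-norm mechanism, has error at least $(1-o(1))d/\eps$. Such mechanisms
are therefore suboptimal even on databases of nearly exponential size.
\end{abstract}

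\section{Introduction}

Differential privacy~\cite{DMNS06} asks that adding or removing one record
change the probability of every output by at most a factor $e^\eps$. For linear
queries, Hardt and Talwar~\cite{HT10} introduced the two standard tools for
understanding its cost: the packing lower bound and the $K$-norm mechanism. In
the basic examples the two agree up to a constant factor. One might expect the
slack to lie in the lower bound, since packing only looks at large groups of
records, while data-independent noise is known to lose nothing on databases of
unbounded size~\cite{BDKT12}. We show that when the database is much smaller
than the number of possible records, the slack lies in the mechanism.

Our setting is the following. A \emph{query} is a matrix $F\in\R^{d\times n}$
with columns $a_1,\dots,a_n$, one for each type of record. A \emph{database} is
a histogram in
\[
\D_N=\{x\in\mathbb Z_{\ge0}^n:\ |x|\le N\},\qquad |x|:=\|x\|_1,
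\]
and the correct answer is $Fx$. We put $K=FB_1^n$, and $\Delta>0$ denotes an
upper bound on the Euclidean norms of the columns. We write $\opt_2(F)$ for the
least root mean squared Euclidean error, and $\opt_\infty(F)$ for the least
expected maximum error, that an $\eps$-differentially private mechanism can
guarantee on all of $\D_N$. Three instances will be of particular interest.

\paragraph{Random queries.} Here $F$ is uniform in $\{-1,1\}^{d\times n}$. This
is the central example of~\cite{HT10}.

\paragraph{Sums of vectors.} Every point of the unit ball $B_2^d$ is a possible
record, and we want the sum of the records. This is empirical mean estimation,
and the aggregation step of private gradient descent. We call the query
$F_{\rm ball}$.

\paragraph{One-way marginals.} Every point of $[-1,1]^d$ is a possible record.
We call the query $F_{\rm cube}$.

\subsection{Our results}

Let $G$ be a standard Gaussian vector in $\R^d$. The \emph{capacity} of a
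finite set $T\subseteq\R^d$ is the largest mutual information
$\Capa(T)=\max I(v;v+G)$ over random vectors $v\in T$. We define
\[
\capa(F)=\max_{1\le t\le N}\ \frac{\Capa(F\D_t)}{t}.
\]
Thus $\capa(F/\sigma)$ is the number of nats per member that a group can send
through the Gaussian mechanism $Fx+\sigma G$. Through an $\eps$-differentially
private mechanism a group can send at most $\eps$ nats per member; this is the
information-theoretic form of the packing argument. Our main theorem says that
nothing else separates the Gaussian mechanism from pure privacy.

Call the Gaussian mechanism \emph{$\eps$-purifiable} if some
$\eps$-differentially private mechanism is within total variation distance
$N^{-4}$ of it on every $x\in\D_N$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let
$F\in\R^{d\times n}$, $N\ge2$, $1/N\le\eps\le1$, $0<\eta\le1$, and
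$\sigma\ge C\eta^{-5/2}\Delta\sqrt{\ln N}/\eps$.
\begin{enumerate}
\item If $\capa(F/\sigma)\le\eps/(1+\eta)$, then $Fx+\sigma G$ is
$\eps$-purifiable.
\item If $\capa(F/\sigma)>(1+\eta)\eps$, then it is not.
\end{enumerate}
\end{theorem}

The hypothesis on $\sigma$ does not involve $n$. For fixed $\eta$ it is of the
order of the usual calibration for $(\eps,1/N)$-differential
privacy~\cite{DKMMN06}. Next we bound the capacity by a geometric parameter,
the Gaussian width $w(K)=\E\max_{v\in K}\ip Gv$.

\begin{theorem}\label{thm:width}
For every $F$ we have $\capa(F)\le w(K)/2$. Consequently, for $N,\eps,\eta$ as
above,
\[
\opt_2(F)\le\frac{\sqrt d}{\eps}\cdot
\max\Big\{\frac{1+\eta}{2}\,w(K),\ C\eta^{-5/2}\Delta\sqrt{\ln N}\Big\}
+\frac{2\Delta}{N}.
\]
\end{theorem}

In the remaining theorems $d\to\infty$, the other parameters may depend on $d$,
and we assume
\begin{equation}\label{eq:regime}
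\eps\le1\qquad\text{and}\qquad \eps N/d\to\infty.
\end{equation}
The lower bounds hold for all mechanisms. The first of them shows that the
factor $1/2$ in Theorem~\ref{thm:width} cannot be improved.

\begin{theorem}\label{thm:random}
Suppose $\ln N=o(\ln n)$ and $\ln n=o(d)$. For all but a $o(1)$ fraction of the
matrices $F\in\{-1,1\}^{d\times n}$,
\[
\opt_2(F)=(1+o(1))\,\frac d\eps\sqrt{\frac{\ln n}{2}}.
\]
The upper bound holds for every $F\in[-1,1]^{d\times n}$.
\end{theorem}

\begin{theorem}\label{thm:ball}
Suppose $\ln N=o(d)$. Then $\opt_2(F_{\rm ball})=(c_*+o(1))\,d/\eps$, where
\[
c_*=\max_{u>0}\frac{\ln(1+u^2)}{2u}=0.4023\ldots
\]
\end{theorem}

\begin{theorem}\label{thm:cube}
Suppose $\ln N\le d^{0.99}$. Then
$\opt_\infty(F_{\rm cube})=(\ln2+o(1))\,d/\eps$.
\end{theorem}

Figure~\ref{fig:summary} compares these values with what was known. For sums of
vectors, the optimal mean squared error is more than six times smaller than
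that of the $K$-norm mechanism.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\bf Query & \bf Error & \bf $K$-norm mechanism & \bf Optimum (this paper)\\
\hline
random & $\ell_2$ & $\Theta(\sqrt{\ln n})$ & $\sqrt{(\ln n)/2}$\\
sums of vectors & $\ell_2$ & $1$ & $0.4023\ldots$\\
one-way marginals & $\ell_\infty$ & $1$ & $\ln2$\\
\hline
\end{tabular}
\caption{Leading term of the error in units of $d/\eps$, in the ranges of
Theorems~\ref{thm:random}--\ref{thm:cube}.}
\label{fig:summary}
\end{figure}

\paragraph{What we do not prove.} Our mechanisms take exponential time.
Moreover, although Theorems~\ref{thm:main} and~\ref{thm:width} apply to every
query, we determine the optimum over all mechanisms only in the three cases
above.

\subsection{Previous Work}

The orders of magnitude in Figure~\ref{fig:summary} are due to Hardt and
Talwar~\cite{HT10}, with the maximum error of marginals settled by Steinke and
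Ullman~\cite{SU16}. De~\cite{De12} strengthened the lower bounds for integer
databases. For arbitrary queries the optimal Euclidean error is known up to
polylogarithmic factors~\cite{HT10,BDKT12,NTZ13}. Worst-case rates for small
databases were obtained in~\cite{Nik23,Fit26,Zou26}. Work on exact optimality
in several dimensions has concentrated on data-independent
noise~\cite{AS21,KSW25}. The reduction to such noise in~\cite{BDKT12} averages
a mechanism over translates of the histogram, which requires many records of
every type. Theorems~\ref{thm:ball} and~\ref{thm:cube} show that its conclusion
fails without them.

Several works turn a weaker guarantee into pure privacy. Borgs, Chayes, Smith
and Zadik~\cite{BCSZ18} extend a mechanism from a subset of its inputs by a
Lipschitz envelope, at a factor $2$ in $\eps$. Lin, Wang, Ma and
Wang~\cite{LWMW25} purify by randomized post-processing when $\delta$ is
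exponentially small in the dimension. Chen, Sridharan and Steurer~\cite{CSS26}
extend privacy from good inputs by mixing with a dominating reference
distribution. These are the closest precedents for our construction, which also
uses an envelope and a dominating measure. The new points are the notion of
typical noise, which depends only on the records present in the database, and
the proof that the envelope then adds almost no mass.

The bound on mutual information under pure privacy appears in~\cite{MMPRTV10},
and $\capa$ is analogous to Verd\'u's capacity per unit cost~\cite{Ver90}. The
inequality $\Capa(T)\le w(T)$ follows from McMullen's bound on the Wills
functional; see Mourtada~\cite{Mou23}. We need the additional factor $1/2$. Our
Euclidean lower bound combines packing with the inner-product statistic used in
tracing attacks~\cite{DSSUV15}.

\subsection{Overview and organization of the paper}

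Suppose that we release $Fx+G$ and then remove a group $z$ of $t$ records. The
privacy loss is
\[
\ip{G}{Fz}+\tfrac12\|Fz\|^2.
\]
With data-independent noise, the linear term has to be controlled for every
conceivable record, and this costs $w(K)$ per record. But the database holds
only $N$ records, and $G$ is almost always nearly orthogonal to all of them. We
discard the rare noise vectors for which this fails. What remains is the
quadratic term. It is harmless for small groups. For large groups it must be
covered by adding a tail to the output distribution of the smaller database,
and one tail has to serve all the groups that could have been removed. The
capacity measures how much mass this takes.

Section~\ref{sec:prelim} collects known facts, and Section~\ref{sec:lower}
gives the lower bounds. Section~\ref{sec:mech} defines the mechanism.
Sections~\ref{sec:gauss} and~\ref{sec:width} prove Theorems~\ref{thm:main}
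and~\ref{thm:width}. Section~\ref{sec:match} deduces the two Euclidean results.
Section~\ref{sec:cube} treats marginals, where the noise is not Gaussian.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\gamma$
for the density of $G$. A \emph{Gaussian mixture} is a density $\pi*\gamma$
with $\pi$ a probability measure. A \emph{record of $x$} is a column $a_j$ with
$x_j>0$. We write $z\le x$ if $z$ is a sub-database of $x$, and $x\wedge x'$
for the coordinatewise minimum.

\subsection{Differential Privacy}

\begin{definition}
A \emph{mechanism} is a family $\{\mu_x:x\in\D_N\}$ of probability measures on
$\R^d$. It is \emph{$\eps$-differentially private} if $\mu_x\le e^\eps\mu_{x'}$
whenever $|x-x'|=1$.
\end{definition}

Passing through $x\wedge x'$, we get $\mu_x\le e^{\eps|x-x'|}\mu_{x'}$ for all
$x,x'\in\D_N$.

The queries $F_{\rm ball}$ and $F_{\rm cube}$ have infinitely many types. There
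a database is a multiset and a mechanism is a Markov kernel. For upper bounds
we first round each record to a finite $1/N$-net of the ball or the cube. This
maps neighbors to neighbors and moves the answer by at most $1$. So in all
upper bounds we may assume that $n$ is finite.

\subsection{The Gaussian channel}

For a finitely supported random vector $v$ and any sub-probability density $q$,
\begin{equation}\label{eq:golden}
I(v;v+G)\le\max_v\KL\big(\gamma(\cdot-v)\,\big\|\,q\big).
\end{equation}
If $T$ lies in the ball of radius $\rho$ around the origin, then Shannon's
bound gives
\begin{equation}\label{eq:shannon}
\Capa(T)\le\tfrac d2\ln(1+\rho^2/d)\le\rho^2/2.
\end{equation}

\begin{fact}[\cite{GSV05}]\label{fact:mmse}
$\E\|v-\E[v\mid v+G]\|^2\le2I(v;v+G)$.
\end{fact}

Indeed, by~\cite{GSV05} the right side is the integral of the minimum mean
squared error over signal-to-noise ratios in $[0,1]$, and this error is
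nonincreasing.

\subsection{Tools from convex geometry}

\begin{fact}[Functional Santal\'o inequality~\cite{Bal86,AKM04}]
\label{fact:santalo}
Let $V$ be an even convex function on $\R^d$ with $0<\int e^{-V}<\infty$, and
let $V^*$ be its Legendre transform. Then
$\int e^{-V}\int e^{-V^*}\le(2\pi)^d$.
\end{fact}

\begin{fact}[Caffarelli~\cite{Caf00}; see also~\cite{CP23,CF19}]
\label{fact:caff}
Let $e^{-V}$ be a probability density on $\R^d$ with finite second moment,
where $V$ is smooth and $\nabla^2V\preceq I$. The Brenier map $S$ from $e^{-V}$
to $\gamma$ is a smooth diffeomorphism whose Jacobian is symmetric and
satisfies $0\prec\nabla S\preceq I$.
\end{fact}

\begin{fact}[cf.~\cite{BG99}]\label{fact:tail}
If $\ell$ is concave, differentiable and Lipschitz, and
$\E\|\nabla\ell(G)\|^2\le L$, then
$\Pr[\ell(G)\ge\E\ell(G)+s]\le e^{-s^2/(2L)}$ for all $s>0$.
\end{fact}

\begin{proof}
Suppose the event has probability $p>0$, and let $G'$ be a Gaussian conditioned
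on it. By Talagrand's transport inequality~\cite{Tal96} there is a coupling
with $\E\|G'-G\|^2\le2\ln(1/p)$. By concavity,
$s\le\E\ip{\nabla\ell(G)}{G'-G}\le\sqrt{2L\ln(1/p)}$.
\end{proof}

\begin{fact}[Maurey's argument]\label{fact:net}
Let $x\in\D_N$ and let $t,k\ge1$ be integers. The set
$T_{x,t}=\{Fz:z\le x,\ |z|=t\}$ has a subset of size at most $N^k$ that is a
$2t\Delta/\sqrt k$-net for it.
\end{fact}

\begin{proof}
Sample $k$ records of $z$ with replacement and multiply their average by $t$.
The result has mean $Fz$ and variance at most $t^2\Delta^2/k$. It takes at most
$N^k$ values as $z$ varies. So $N^k$ balls of radius $t\Delta/\sqrt k$ cover
$T_{x,t}$. Pick a point of $T_{x,t}$ from each ball that meets it.
\end{proof}

\section{Lower bounds via spherical caps}\label{sec:lower}

A packing argument centered at the empty database can be countered by shrinking
the answer toward zero. We rule this out by placing the group among many
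others.

\begin{theorem}\label{thm:lower}
Let $\nu$ be a distribution on columns of $F$ of norm $1$, with mean $m$. Let
$c>0$ and $\beta=\sup_{\|u\|=1}\Pr_{a\sim\nu}[\ip au>c]$. Let $k,s\ge1$ be
integers with $ks\le N$, and suppose that
$c':=c+\sqrt{e^{\eps s}\beta}<1$. Then
\[
\opt_2(F)\ \ge\ s\cdot
\Big(\frac{c'}{\sqrt{1-c'^2}}+\frac1{\sqrt k}+\|m\|\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
Take an $\eps$-differentially private mechanism with error $r$. Draw
$b_1,\dots,b_k$ independently from $\nu$, and let $x$ hold $s$ copies of each.
Let $Y\sim\mu_x$ and $e=Y-Fx$. Pick $i\in[k]$ uniformly, let $x^{(i)}$ be $x$
without its $i$th group, and put $u=Y-Fx^{(i)}=sb_i+e$.

If $Y$ were drawn from $\mu_{x^{(i)}}$ instead, then $u$ would be independent
of $b_i$. Since $\mu_x\le e^{\eps s}\mu_{x^{(i)}}$, it follows that
$\Pr[\ip{b_i}u>c\|u\|]\le e^{\eps s}\beta$. By Cauchy--Schwarz,
$\E\ip{b_i}u\le c'(\E\|u\|^2)^{1/2}$. With $\lambda=\E\ip{b_i}e$, this gives
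\[
s+\lambda\le c'\sqrt{s^2+2s\lambda+r^2}\le c'\sqrt{(s+\lambda)^2+r^2},
\]
and so $s+\lambda\le rc'/\sqrt{1-c'^2}$. Finally,
$\lambda=\E\ip{\frac1k\sum_jb_j}{e}$, whence
$|\lambda|\le r(k^{-1/2}+\|m\|)$.
\end{proof}

\subsection{Data-independent noise}

For comparison we record a standard scaling argument.

\begin{fact}\label{fact:additive}
Let $\eps\le1$, and suppose that every point of a symmetric convex body $K$ is
a possible record. If $x\mapsto Fx+Z$ is $\eps$-differentially private for a
fixed random vector $Z$, then $\E\|Z\|_K\ge(1-o(1))\,d/\eps$.
\end{fact}

\begin{proof}
Add to $Z$ a uniform point of $K$, which changes $\|Z\|_K$ by at most $1$. The
resulting density satisfies $f(y)\le e^\eps f(y+a)$ for all $y$ and all
$a\in K$. Fix $\eta\in(0,1)$ and let $r=(1-\eta)d/\eps$. On $rK$ we have
$f(y)\le e^{\eps(\eta r+1)}f((1+\eta)y)$. Hence
$\int_{rK}f\le e^{\eta(1-\eta)d+1}(1+\eta)^{-d}\le e^{1-\eta^2d/2}$.
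\end{proof}

\section{The purified mechanism}\label{sec:mech}

In this section the noise is $X=U+G$, where $U$ is any random vector
independent of $G$. Let $f$ be the density of $X$. Fix $\eps,\theta>0$ and put
\[
t_0=\eps/\Delta^2.
\]
For each integer $t\in(t_0,N]$ fix a Gaussian mixture $q_t$. These mixtures may
depend on $F$, but not on the database.

\begin{definition}\label{def:typical}
The pair $(U,G)$ is \emph{typical for $x\in\D_N$} if
\begin{itemize}
\item[(T1)] $|\ip Ga|\le\eps/2$ for every record $a$ of $x$, and
\item[(T2)] $f(X)\le e^{(1-\theta)\eps t}\,q_t(X+Fz)$ for every $z\le x$ with
$t=|z|>t_0$.
\end{itemize}
Let $\phi_x$ be the density of $Fx+X$ restricted to this event:
\[
\phi_x(y)=\E_U\big[\gamma(y-Fx-U)\cdot
\mathbf 1\{(U,\,y-Fx-U)\text{ is typical for }x\}\big].
\]
\end{definition}

\begin{definition}[Purified mechanism]
On input $x$, output a sample from the density $h_x/Z_x$, where
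\[
h_x(y)=\max_{x'\in\D_N}e^{-\eps|x-x'|}\phi_{x'}(y),\qquad Z_x=\int h_x.
\]
\end{definition}

\begin{theorem}\label{thm:purify}
Let $\delta\le1/4$. Suppose that $\sum_{t_0<t\le N}e^{-\theta\eps t}\le\delta$,
and that for each $x\in\D_N$ the noise is typical for $x$ with probability at
least $1-\delta$. Then the purified mechanism is
$(\eps+4\delta)$-differentially private, and on each $x\in\D_N$ it is within
total variation distance $3\delta$ of $Fx+X$.
\end{theorem}

\begin{proof}
The main task is to bound $Z_x$ from above. Let
\[
\bar q=f+\sum_{t_0<t\le N}e^{-\theta\eps t}q_t.
\]
This is the convolution of $\gamma$ with a measure of mass at most $1+\delta$.
We claim that for all $z'\le x'\in\D_N$ and all $y$,
\begin{equation}\label{eq:dominate}
\phi_{x'}(y)\le e^{\eps|z'|}\,\bar q(y-Fx'+Fz').
\end{equation}
Let $t=|z'|$. If $t\le t_0$, then every $g$ that satisfies (T1) for $x'$ has
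\[
\ln\frac{\gamma(g)}{\gamma(g+Fz')}=\ip g{Fz'}+\frac{\|Fz'\|^2}2
\le\frac{\eps t}2+\frac{t^2\Delta^2}2\le\eps t.
\]
Averaging over $U$ gives $\phi_{x'}(y)\le e^{\eps t}f(y-Fx'+Fz')$. If $t>t_0$
and $\phi_{x'}(y)>0$, then (T2) holds at $X=y-Fx'$. So
$\phi_{x'}(y)\le f(X)\le e^{\eps t}e^{-\theta\eps t}q_t(X+Fz')$. This
proves~\eqref{eq:dominate}.

Given $x$ and $x'$, apply~\eqref{eq:dominate} with $z'=x'-x\wedge x'$, and put
$z=x-x\wedge x'$. Then $|x-x'|=|z|+|z'|$ and $x'-z'=x-z$. Therefore
\begin{equation}\label{eq:down}
h_x(y)\le\max_{z\le x}\ e^{-\eps|z|}\,\bar q(y-Fx+Fz).
\end{equation}
Only the records of $x$ occur in this maximum. Define the even convex function
\[
V(u)=\min\big\{\tfrac12\|u+Fc\|^2+\eps\|c\|_1:\
c\in\R^n,\ c_j=0\text{ whenever }x_j=0\big\}.
\]
Its Legendre transform equals $\|p\|^2/2$ on the set
$P=\{p:|\ip pa|\le\eps\text{ for all records }a\text{ of }x\}$ and is infinite
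elsewhere. By Fact~\ref{fact:santalo} and (T1),
\[
\int\max_{z\le x}e^{-\eps|z|}\gamma(u+Fz)\,du
\le(2\pi)^{-d/2}\int e^{-V}\le\frac1{\Pr[G\in P]}\le\frac1{1-\delta}.
\]
The maximum of a mixture is at most the mixture of the maxima,
so~\eqref{eq:down} gives $Z_x\le(1+\delta)/(1-\delta)$. Also $h_x\ge\phi_x$, so
$Z_x\ge1-\delta$.

By the triangle inequality, $h_x\le e^\eps h_{x'}$ for neighboring $x,x'$. The
privacy parameter is thus at most
$\eps+\ln\frac{1+\delta}{(1-\delta)^2}\le\eps+4\delta$. Finally, both $h_x/Z_x$
and $f(\cdot-Fx)$ dominate $\frac{1-\delta}{1+\delta}\phi_x$, which has mass at
least $1-3\delta$.
\end{proof}

\section{Gaussian noise}\label{sec:gauss}

We now prove Theorem~\ref{thm:main}. Replacing $F$ by $F/\sigma$, we may assume
that $\sigma=1$. We take $U=0$.

\subsection{The reference mixtures}

Capacity controls the mean of the log-likelihood ratio in (T2), for one group
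at a time. We need a bound that holds with high probability for all sub-groups
of $x$ at once. Both difficulties are resolved by a small extra quadratic
penalty. For a distribution $\pi$ on a finite set $T$, a point $v\in T$ and
$\kappa\ge0$, define
\[
\ell^\kappa_v(g)=-\ln\sum_{v'\in T}\pi(v')
\exp\Big(\ip g{v'-v}-\frac{1+\kappa}2\|v'-v\|^2\Big).
\]
This function is jointly concave in $(g,\kappa)$ and convex in $\pi$. Moreover,
\[
\ell^0_v(g)=\ln\frac{\gamma(g)}{(\pi*\gamma)(g+v)}.
\]

\begin{lemma}\label{lem:reference}
For every finite $T$ and $\theta\in(0,1]$ there is a distribution $\pi$ on $T$
such that for all $v,\hat v\in T$:
\begin{enumerate}
\item $\E\ell_v^\theta(G)\le(1+2\theta)\Capa(T)$;
\item $\E\|\nabla\ell_v^\theta(G)\|^2\le(2/\theta)\,\E\ell_v^\theta(G)$;
\item $\ell_v^0(g)\le\ell_{\hat v}^\theta(g)+\ip g{v-\hat v}
+\|v-\hat v\|^2/\theta$ for all $g$.
\end{enumerate}
\end{lemma}

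\begin{proof}
First let $\pi$ be arbitrary and draw $v$ from $\pi$ itself. Let $v'$ be a
sample from the posterior given $v+G$. Then $\E\ell^0_v(G)=I(v;v+G)$. By
Jensen's inequality,
\[
\ell_v^\theta(G)-\ell_v^0(G)=-\ln\E_{v'}e^{-\theta\|v'-v\|^2/2}
\le\tfrac\theta2\,\E_{v'}\|v'-v\|^2.
\]
Given $v+G$, the vectors $v$ and $v'$ are independent and identically
distributed. So $\E\|v'-v\|^2\le4I(v;v+G)$ by Fact~\ref{fact:mmse}. Thus,
against every distribution of $v$, some choice of $\pi$ makes
$\E\ell_v^\theta(G)$ at most $(1+2\theta)\Capa(T)$. This expectation is linear
in the distribution of $v$, and convex and continuous in $\pi$. The minimax
theorem gives item~1.

The other two items hold for any $\pi$. Consider the distribution on $v'$ whose
weights are proportional to the terms of the sum defining $\ell_v^\theta(g)$.
Under it, $-\nabla\ell_v^\theta(g)$ is the mean of $v'-v$, and
$\partial_\kappa\ell_v^\kappa(g)|_{\kappa=\theta}$ is the mean of
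$\|v'-v\|^2/2$. By concavity in $\kappa$,
\[
\tfrac\theta2\|\nabla\ell_v^\theta(g)\|^2
\le\theta\,\partial_\kappa\ell_v^\kappa(g)\big|_{\kappa=\theta}
\le\ell_v^\theta(g)-\ell_v^0(g).
\]
Item~2 follows because $\E\ell_v^0(G)$ is a relative entropy and hence
nonnegative. Item~3 follows from the inequality
$\|v'-v\|^2\le(1+\theta)\|v'-\hat v\|^2+(1+1/\theta)\|v-\hat v\|^2$.
\end{proof}

\subsection{Below capacity}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Put $\theta=\eta/20$ and $\eps_0=\eps/(1+\theta)$. For a large enough constant
$C$, the hypotheses imply
\begin{equation}\label{eq:hyp}
\capa(F)\le(1-6\theta)\eps_0,\qquad
\Delta^2\ln N\le\theta^5\eps_0^2/40.
\end{equation}
We apply Section~\ref{sec:mech} with $\eps_0$ in place of $\eps$, so that
$t_0=\eps_0/\Delta^2$. Let $q_t=\pi_t*\gamma$, where $\pi_t$ is given by
Lemma~\ref{lem:reference} for $T=F\D_t$. Put
\[
\tau=\exp\Big(-\frac{\theta^3\eps_0^2}{8\Delta^2}\Big)\le N^{-5/\theta^2}.
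\]

Fix $x\in\D_N$. Except with probability $2N\tau$,
\begin{equation}\label{eq:orth}
|\ip Ga|\le\theta\eps_0/2\quad\text{for every record $a$ of $x$.}
\end{equation}
This implies (T1).

For (T2), fix $t\in(t_0,N]$ and let
$k=\lceil4t\Delta^2/(\theta^2\eps_0)\rceil\le5t\Delta^2/(\theta^2\eps_0)$.
Fact~\ref{fact:net} gives a net in $T_{x,t}$ whose radius $\rho$ satisfies
$\rho^2/\theta\le\theta\eps_0t$. By~\eqref{eq:hyp}, its size is at most
$N^k\le e^{\theta^3\eps_0t/8}$. For a net point $\hat v$, items~1 and~2 give
\[
\E\ell^\theta_{\hat v}(G)\le(1-4\theta)\eps_0t,\qquad
\E\|\nabla\ell^\theta_{\hat v}(G)\|^2\le2\eps_0t/\theta.
\]
By Fact~\ref{fact:tail}, $\ell_{\hat v}^\theta(G)\le(1-3\theta)\eps_0t$ except
with probability $e^{-\theta^3\eps_0t/4}$. So this bound holds on the whole net
except with probability $e^{-\theta^3\eps_0t/8}\le\tau$.

Now let $v\in T_{x,t}$, and let $\hat v$ be the nearest net point. Both are
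sums of $t$ records of $x$, so~\eqref{eq:orth} gives
$\ip G{v-\hat v}\le\theta\eps_0t$. Item~3 then yields
$\ell_v^0(G)\le(1-\theta)\eps_0t$, which is (T2).

Summing over $t$, the noise is typical except with probability $\delta=3N\tau$.
Also $\sum_{t_0<t\le N}e^{-\theta\eps_0t}\le N\tau$. Since $\theta\le1/20$ and
$N\ge2$, we have $\delta\le3N^{1-5/\theta^2}\le\theta N^{-6}$. Hence
$3\delta\le N^{-4}$, and $\eps_0+4\delta\le\eps$ because $\eps\ge1/N$.
Theorem~\ref{thm:purify} completes the proof.
\end{proof}

\subsection{Above capacity}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
For $C$ large enough, $2\Delta\le\eta\eps\le1$. Suppose that $\{\mu_x\}$ is an
$\eps$-purification, and let $m_x$ be the density of the absolutely continuous
part of $\mu_x$. Let $x\in\D_t$, $v=Fx$ and $\gamma_v=\gamma(\cdot-v)$. We
apply~\eqref{eq:golden} with $q=(m_0+\gamma)/2$.

The set $B=\{\gamma_v>2m_x\}$ has probability at most $2N^{-4}$ under
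$\gamma_v$. Outside $B$ we have $\ln(\gamma_v/q)\le\eps t+\ln4$, since
$m_x\le e^{\eps t}m_0$. On $B$ we use
$\ln(\gamma_v/q)\le\ln2+\ln(\gamma_v/\gamma)$. The last term has
$L_2(\gamma_v)$-norm at most $\|v\|+\|v\|^2/2\le N^2$. By Cauchy--Schwarz,
\[
\Capa(F\D_t)\le\eps t+\ln4+\sqrt2\le\eps t+3.
\]
Combining this with~\eqref{eq:shannon},
\[
\Capa(F\D_t)/t\le\eps+\min\{3/t,\ t\Delta^2/2\}\le\eps+2\Delta\le(1+\eta)\eps.
\qedhere
\]
\end{proof}

\section{Capacity and Gaussian width}\label{sec:width}

\begin{lemma}\label{lem:half}
For every finite $T\subseteq\R^d$ we have
$\Capa(T)\le\frac12\,\E\max_{v\in T}\ip Gv$.
\end{lemma}

\begin{proof}
Let $v$ be a random point of $T$, and let $e^{-V}$ be the density of $Y=v+G$.
Differentiating, we find
\[
y-\nabla V(y)=\E[v\mid Y=y],\qquad
\nabla^2V(y)=I-\mathrm{Cov}(v\mid Y=y)\preceq I.
\]
Let $S$ be the map from Fact~\ref{fact:caff}, so that $G'=S(Y)$ is a standard
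Gaussian. The mutual information $I(v;Y)$ is the difference between the
differential entropies of $Y$ and $G'$. We change variables and use the
inequality $-\ln\lambda\le\frac12(\lambda^{-1}-\lambda)$, valid for
$0<\lambda\le1$, to get
\[
I(v;Y)=-\E\ln\det\nabla S(Y)
\le\tfrac12\,\E\tr\big(\nabla S(Y)^{-1}\big)-\tfrac12\,\E\tr\nabla S(Y).
\]
Now integrate both terms by parts:
\[
\E\tr\big(\nabla S(Y)^{-1}\big)=\E\operatorname{div}S^{-1}(G')=\E\ip{G'}Y,
\qquad
\E\tr\nabla S(Y)=\E\ip{G'}{\nabla V(Y)}.
\]
Cutoffs and monotone convergence justify this, because both divergences are
positive and $Y$, $G'$, $\nabla V(Y)$ are square integrable. Hence
$I(v;Y)\le\frac12\E\ip{G'}{\E[v\mid Y]}$. The lemma follows since $\E[v\mid Y]$
lies in the convex hull of $T$.
\end{proof}

We also need to pass from total variation to error. Suppose that $Fx+\sigma G$
is $\eps$-purifiable. Project the output of the purification onto the ball of
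radius $N\Delta$, which contains $Fx$. This preserves privacy, never increases
the error, and makes the error at most $2N\Delta$. The mean squared error is
then at most $\sigma^2d+N^{-4}(2N\Delta)^2$, so
\begin{equation}\label{eq:error}
\opt_2(F)\le\sigma\sqrt d+2\Delta/N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Since $F\D_t\subseteq tK$, Lemma~\ref{lem:half} gives
$\capa(F/\sigma)\le w(K)/(2\sigma)$ for every $\sigma$. Choose $\sigma$ so that
$\sigma\eps$ equals the maximum in the statement. Then apply
Theorem~\ref{thm:main} and~\eqref{eq:error}.
\end{proof}

\section{Matching bounds for Euclidean error}\label{sec:match}

In both proofs $\eta\in(0,1)$ is fixed while $d\to\infty$, and is sent to zero
afterwards.

\subsection{Random queries}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For $F\in[-1,1]^{d\times n}$ we may take $\Delta=\sqrt d$, and
$w(K)\le\sqrt{2d\ln(2n)}$. As $\ln N=o(\ln n)$, the upper bound follows from
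Theorem~\ref{thm:width}.

For the lower bound we apply Theorem~\ref{thm:lower} to $F/\sqrt d$, with $\nu$
uniform on the columns and
\[
c=\sqrt{2\ln n/d}=o(1),\qquad s=\lfloor(1-\eta)\ln n/\eps\rfloor,\qquad
k=\lfloor N/s\rfloor.
\]
By~\eqref{eq:regime} we eventually have $d\le N$, so $d=n^{o(1)}$.

For a unit vector $u$, Hoeffding's inequality shows that a random sign vector
lies in the halfspace $\{a:\ip au>\sqrt{2\ln n}\}$ with probability at most
$1/n$. We use the relative Vapnik--Chervonenkis
inequality~\cite[Theorem~5.1]{BBL05}. It implies that, with probability at
least $1-1/n$ over $n$ independent samples in $\R^d$, every halfspace of
probability $p$ contains at most a $2p+O(d\ln n/n)$ fraction of them. Hence
$\beta=O(d\ln n/n)$ and $e^{\eps s}\beta\le n^{-\eta+o(1)}$. It follows that
$c'=(1+o(1))c$.

Next, $\E\|m\|^2=1/n$, so $\|m\|\le n^{-1/4}=o(c)$ with probability $1-o(1)$.
Finally $kc^2=\Omega(\eps N/d)\to\infty$, so $k^{-1/2}=o(c)$. We conclude that
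\[
\opt_2(F)\ge(1-o(1))\frac{s\sqrt d}{c}
=(1-\eta-o(1))\,\frac d\eps\sqrt{\frac{\ln n}2}.\qedhere
\]
\end{proof}

\subsection{Sums of vectors}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $r=(1+\eta)c_*d/\eps$ and $\sigma=r/\sqrt d$. By~\eqref{eq:shannon}, the
rounded query $F$ satisfies
\[
\capa(F/\sigma)\le\max_{t>0}\frac d{2t}\ln\Big(1+\frac{t^2}{r^2}\Big)
=\frac{c_*d}r=\frac\eps{1+\eta}.
\]
Here $\Delta=1$, $\sigma\eps=\Theta(\sqrt d)$ and $\ln N=o(d)$. So
Theorem~\ref{thm:main} applies, and~\eqref{eq:error} gives
$\opt_2(F_{\rm ball})\le r+O(1)$.

For the lower bound let $u_*$ attain the maximum in the definition of $c_*$.
Let $\nu$ be uniform on the unit sphere, and put
\[
c=\frac{u_*}{\sqrt{1+u_*^2}},\qquad
s=\Big\lfloor\frac{(1-\eta)\,d}{2\eps}\ln(1+u_*^2)\Big\rfloor,\qquad
k=\lfloor N/s\rfloor.
\]
A cap $\{a:\ip au>c\}$ lies in a ball of radius $\sqrt{1-c^2}$. Surface area is
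monotone on convex bodies, so $\beta\le(1+u_*^2)^{-(d-1)/2}$. Thus
$e^{\eps s}\beta\to0$. Moreover $k\to\infty$ and $m=0$. Theorem~\ref{thm:lower}
gives $\opt_2(F_{\rm ball})\ge s/(u_*+o(1))=(1-\eta-o(1))\,c_*d/\eps$.
\end{proof}

\section{Maximum error}\label{sec:cube}

For marginals we purify noise that is essentially uniform on a cube. The
constant $\ln2$ comes from the following one-dimensional fact.

\begin{fact}\label{fact:scalar}
For all $R,s>0$ there is a density $\rho_s$ on $[-R-s,R+s]$ such that for all
$|v|\le s$,
\[
\KL\big(\mathrm{Unif}[v-R,v+R]\ \big\|\ \rho_s\big)\le(s/R)\ln2.
\]
\end{fact}

\begin{proof}
If $s\le R$, average the uniform densities for $v=s$ and $v=-s$. The likelihood
ratio is then $1$ on $[s-R,R-s]$ and $2$ on the rest of $[v-R,v+R]$, which has
length $2s$. If $s\ge R$, take $\rho_s$ uniform and use
$\ln(1+s/R)\le(s/R)\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
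The lower bound is the packing argument of~\cite{HT10}. Fix $\eta\in(0,1)$ and
let $t=\lfloor(1-\eta)(\ln2)d/\eps\rfloor$. For some $a\in\{-1,1\}^d$, the open
orthant containing $a$ has $\mu_0$-measure at most $2^{-d}$. On the database
with $t$ copies of $a$, this orthant has probability at most $2^{-\eta d}$.
Every output outside it has maximum error at least $t$.

For the upper bound fix $\theta\in(0,1/10]$ and let $d$ be large. Implicit
constants may depend on $\theta$. Put
\[
R=\ln d,\qquad \alpha=\frac{(1-3\theta)\,\eps R}{d\ln2}.
\]
We apply Theorem~\ref{thm:purify} to the query $\alpha F$, with
$\Delta=\alpha\sqrt d$ and with $U$ uniform on $[-R,R]^d$. Since
$\Delta\le2\eps R/\sqrt d$, condition (T1) fails with probability at most
$2Ne^{-d/(32R^2)}$. Except with probability $e^{-d}$ we also have
$\|X\|\le2R\sqrt d$.

For (T2), fix $x$ and $t\in(t_0,N]$, and put $s=\alpha t$. The sum $v$ of any
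$t$ scaled records lies in $[-s,s]^d$. We have
\begin{equation}\label{eq:budget}
(1-3\theta)\eps t=d\,(s/R)\ln2,\qquad \eps t>\eps t_0\ge d/(4R^2).
\end{equation}
We must show that $\ell_v(X):=\ln f(X)-\ln q_t(X+v)$ is at most
$(1-\theta)\eps t$ for all $v\in T_{x,t}$.

\smallskip\noindent\emph{Case $s>R^2$.} Let $q_t$ be the density of
$N(0,s^2I)$, which is a Gaussian mixture. We have $f\le(2\pi)^{-d/2}$ and
$\|X+v\|\le2s\sqrt d$. So
$\ell_v(X)\le d(\ln s+2)\le d\sqrt s\ln2\le d(s/R)\ln2$, which suffices
by~\eqref{eq:budget}.

\smallskip\noindent\emph{Case $s\le R^2$.} Let
$q_t=\rho_s^{\otimes d}*\gamma$. Adding $G$ cannot increase relative entropy.
So Fact~\ref{fact:scalar} and~\eqref{eq:budget} give
$\E\ell_v(X)\le(1-3\theta)\eps t$.

For any Gaussian mixture $\pi*\gamma$ with $\pi$ compactly supported, the
vector $y+\nabla\ln(\pi*\gamma)(y)$ lies in the convex hull of the support of
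$\pi$. Applying this to $f$ and $q_t$, we get for $v\in[-s,s]^d$
\[
\|\nabla_X\ell_v(X)\|\le4R^2\sqrt d,\qquad
\|\nabla_v\ell_v(X)\|\le\|X\|+3R^2\sqrt d.
\]
Each coordinate of $U$ is an $R$-Lipschitz function of a standard Gaussian.
Hence $\ell_v(X)$ is an $8R^3\sqrt d$-Lipschitz function of a standard Gaussian
in $\R^{2d}$. By Gaussian concentration and~\eqref{eq:budget},
\[
\Pr[\ell_v(X)>(1-2\theta)\eps t]\le e^{-\Omega(d/R^{10})}.
\]
Since $t\Delta\le R^2\sqrt d$, Fact~\ref{fact:net} gives a net in $T_{x,t}$ of
radius $\theta\sqrt d/(20R^4)$ and size $N^{O(R^{12})}$. When
$\|X\|\le2R\sqrt d$, moving $v$ to its nearest net point changes $\ell_v(X)$ by
at most $\theta d/(4R^2)\le\theta\eps t$. So (T2) holds for this $t$ as soon as
$\ell_{\hat v}(X)\le(1-2\theta)\eps t$ at all net points $\hat v$.

\smallskip
Take a union bound over the nets and over $t$. As $\ln N\le d^{0.99}$, the
noise is typical except with probability $e^{-\Omega(d/R^{10})}$.
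By~\eqref{eq:budget}, the same bound holds for
$\sum_{t_0<t\le N}e^{-\theta\eps t}$. So Theorem~\ref{thm:purify} applies with
$\delta=N^{-4}$, and the mechanism is $(1+\theta)\eps$-differentially private.

Divide its output by $\alpha$ and clip each coordinate to $[-N,N]$. The
expected maximum error is at most
\[
\frac{R+\sqrt{2\ln(2d)}}{\alpha}+6\delta N+1
=\frac{(\ln2+o(1))\,d}{(1-3\theta)\,\eps},
\]
where the last summand accounts for rounding. Replace $\eps$ by
$\eps/(1+\theta)$ and let $\theta\to0$.
\end{proof}

\section{Generalizations and open questions}

Theorem~\ref{thm:main} also covers correlated noise $N(0,\Sigma)$, by applying
it to $\Sigma^{-1/2}F$. It therefore gives the purification threshold for
Gaussian factorization mechanisms. Since the conclusion is closeness in total
variation, it can be used with any bounded measure of error.

Our analysis relies on linearity in~\eqref{eq:orth}, where control of single
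records gives control of all sub-groups. We make no claim about non-linear
queries. We also leave open the leading constant for random queries when
$\ln N$ is comparable to $\ln n$, and whether the error in
Theorem~\ref{thm:ball} can be attained in polynomial time.

\end{document}
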